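\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bG}{\mathbf{G}}

\title{A Short Proof of the Optimal Linear Broadcast Rates of Two-Sender Unicast Index Coding with Fully-Participated Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sender unicast index coding problem has three single-sender sub-problems: one for the private messages of each sender and one for the common messages. For fully-participated interactions, Arunachala, Aggarwal, and Rajan expressed its optimal linear broadcast rate through those of the sub-problems, in six theorems that cover 64 interaction digraphs. This paper writes the six results as one formula and gives a short, self-contained proof that does not use the classification. One quotient-space inequality gives the converse, and one code attains it. The formula holds for every message length and in the limit. It is a lower bound for arbitrary interactions, and it remains exact in the two cases where the original theorems allow partial participation.
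\end{abstract}

\section{Introduction}

In index coding \cite{BK}, a sender shortens a broadcast by exploiting the messages that its receivers already hold. In the two-sender unicast index coding problem (TUICP), the messages are spread over two senders, and each sender can encode only its own.

Thapa et al.\ \cite{TOJL} split the TUICP into three single-sender sub-problems and recorded the side-information between them in a three-vertex \emph{interaction digraph}. They sorted the 64 such digraphs into cases, and gave rates or bounds for each case. Arunachala, Aggarwal, and Rajan \cite[Theorems 1--6]{AAR} then found the optimal linear rate in every case, assuming fully-participated interactions. Their result is shown in Table~\ref{tab}. The corresponding asymptotic rates for general codes were completed in \cite{AAR2}.

The proof in \cite{AAR} goes case by case. Its converse uses an edge-removal theorem of Tahmasbi et al.\ \cite{TSG}, an interference alignment argument, a lemma of \cite{TOJL}, and reductions between cases. Its achievability part adapts the codes of three theorems of \cite{TOJL} and adds a further code. A later treatment of the groupcast problem \cite{AR} handles Case~I by block-triangular fitting matrices, but retains the division into cases and the alignment argument.

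This paper replaces the cases by one notion: a minimal vertex set of the interaction digraph that contains the common vertex and induces no sink. A code can save bits on each such set. Conversely, once all these sets are broken by deleting vertices, the optimal lengths of the remaining sub-problems add up. The sets overlap only in the common vertex, which makes the two bounds equal.

The ingredients have precedents. Removing sinks one at a time underlies the acyclic-subgraph bound of Bar-Yossef et al.\ \cite{BBJK}. Our Lemma~\ref{lem:sink} is a quotient-space form of the known additivity across one-way cuts; see \cite[Theorem 2]{TSG} and \cite[Lemma 1]{AR}. Our sink-free sets are analogues, for whole sub-problems, of the \emph{message-connected 0-cycles} by which Kim and No \cite[Theorem 4]{KN} decide whether linear coding saves any transmission. Our code applies the pairwise XOR scheme of Ong et al.\ \cite[Section V]{OLH} to pieces of codewords, and specializes essentially to the codes of \cite{TOJL,AAR}. The contribution is the single formula and the short proof that it permits.

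Our results are the following.
\begin{itemize}
\item One formula bounds the optimal linear rates of any TUICP from below, and is exact for fully-participated interactions (Theorem~\ref{thm:main}). Its proof invokes no earlier result on index coding.
\item Evaluating the formula gives Theorems 1--6 of \cite{AAR}, including their statements on partial participation (Corollary~\ref{cor:table}).
\item The same converse gives the multi-sender Theorems 7 and 8 of \cite{AAR} in a few lines (Theorem~\ref{thm:multi}).
\end{itemize}

Section II fixes the model, and Section III contains the proof. Section IV treats more senders, and Section V concludes.

\section{Problem Formulation and Definitions}

There are $m$ messages $\bx_1,\dots,\bx_m\in\mathbb{F}_2^t$ and $m$ receivers. Receiver $r$ wants $\bx_r$ and knows a set $\cK_r$ of other messages. The \emph{side-information digraph} $\cD$ has an edge $(r,r')$ whenever $\bx_{r'}\in\cK_r$. The messages are split into three disjoint, possibly empty, sets $\cP=(\cP_1,\cP_2,\cP_3)$. For $i=1,2$, sender $S_i$ holds $\cP_i\cup\cP_3$. Thus our index $3$ is the index $\{1,2\}$ of \cite{AAR}.

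\begin{defn}[Optimal linear broadcast rates]
In a \emph{linear index code}, each sender broadcasts a bit string that is an $\mathbb{F}_2$-linear function of its messages. The \emph{codeword} is the concatenation of these strings. For all values of the messages, each receiver must recover its demand from the codeword and its side-information. The least codeword length, divided by $t$, is $\beta_t^l(\cD,\cP)$. We put $\beta^l(\cD,\cP)=\lim_{t\to\infty}\beta_t^l(\cD,\cP)$. When one sender holds all the messages, we omit $\cP$.
\end{defn}

The least length is subadditive in $t$, so the limit exists and equals the infimum by Fekete's lemma.

Let $\cD_i$ be the sub-digraph of $\cD$ induced by the receivers whose demands lie in $\cP_i$. Regard it as a single-sender problem, and denote its optimal linear codelength by
\[
\ell_i=t\,\beta_t^l(\cD_i).
\]

\begin{defn}[Interactions, \cite{TOJL}]
The \emph{interaction digraph} $\cH$ has vertices $1,2,3$. For $i\ne j$, it has the edge $i\to j$ if some receiver in $\cD_i$ knows some message in $\cP_j$. This interaction is \emph{fully-participated} if every receiver in $\cD_i$ knows all of $\cP_j$, and \emph{partially-participated} otherwise.
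\end{defn}

We write $i\leftrightarrow j$ when both edges are present, and $\cH[U]$ for the sub-digraph induced by $U$. A \emph{sink} of $\cH[U]$ is a vertex of $U$ with no edge to another vertex of $U$.

\begin{defn}[Coalition]
A \emph{coalition} is an inclusion-minimal set $Q\subseteq\{1,2\}$ such that $\cH[Q\cup\{3\}]$ has no sink. The family of all coalitions is denoted by $\cQ$.
\end{defn}

Coalitions are non-empty, because $3$ is a sink of $\cH[\{3\}]$. Distinct coalitions are incomparable subsets of $\{1,2\}$, and are therefore \emph{disjoint}. With an empty sum read as zero, define
\begin{equation}\label{eq:F}
F(b_1,b_2,b_3)=b_1+b_2+b_3-\min\Big\{b_3,\sum_{Q\in\cQ}\min_{i\in Q}b_i\Big\}.
\end{equation}

\section{Main Results}

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|c|c|}
\hline
Case & Interaction digraph $\cH$ & Count & Coalitions & Optimal linear rate\\ \hline
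I & acyclic & 25 & none & $b_1+b_2+b_3$\\ \hline
II-A & $1\leftrightarrow2$, and $3$ is a sink & 4 & none & $b_1+b_2+b_3$\\ \hline
II-B & $1\leftrightarrow3$ and $2\leftrightarrow3$ & 4 & $\{1\},\{2\}$ & $\max\{b_1+b_2,\,b_3\}$\\ \hline
II-C & $1\leftrightarrow3$ but not $2\leftrightarrow3$ & 12 & $\{1\}$ & $b_2+\max\{b_1,b_3\}$\\ \hline
II-D & $2\leftrightarrow3$ but not $1\leftrightarrow3$ & 12 & $\{2\}$ & $b_1+\max\{b_2,b_3\}$\\ \hline
II-E & all others & 7 & $\{1,2\}$ & $\max\{b_1+b_2,\,b_1+b_3,\,b_2+b_3\}$\\ \hline
\end{tabular}
\vspace{5pt}
\caption{The rates of \cite{AAR}. Take $b_i=\beta_t^l(\cD_i)$ for $\beta_t^l(\cD,\cP)$, and $b_i=\beta^l(\cD_i)$ for $\beta^l(\cD,\cP)$. The last four rows assume fully-participated interactions.}
\label{tab}
\end{table*}

We prove two lemmas, deduce the formula, and then read off Table~\ref{tab}.

\subsection{Two dimension bounds}

Fix a linear index code for a TUICP with arbitrary interactions. Write its codeword as $\bG_1\bx^1+\bG_2\bx^2+\bG_3\bx^3$, where $\bx^i$ stacks the messages in $\cP_i$. Let $W_i$ be the column space of $\bG_i$, and let $W_U=\sum_{i\in U}W_i$, with $W_\emptyset=\{0\}$. The length of the code is at least $\dim W_U$ for every $U$.

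\begin{lem}\label{lem:sink}
If $i$ is a sink of $\cH[U]$, then
\[
\dim W_U\ge \ell_i+\dim W_{U\setminus\{i\}}.
\]
\end{lem}
\begin{proof}
Put $J=U\setminus\{i\}$, and encode $\bx^i$ by the coset
\[
\bG_i\bx^i+W_J\in W_U/W_J.
\]
In a basis of the quotient, this is a linear encoding into $\dim W_U-\dim W_J$ bits. It suffices to show that it is an index code for $\cD_i$.

Every vector $\mathbf{y}$ in the coset is the original codeword for some message vector that equals $\bx^i$ on $\cP_i$ and is zero on $\cP_k$ for all $k\notin U$. A receiver in $\cD_i$ has no side-information in any $\cP_j$ with $j\in J$. Its side-information for that message vector therefore consists of its side-information within $\cD_i$, together with zeros. So it can pick any $\mathbf{y}$ in the coset and run its original decoder to obtain its demand.
\end{proof}

\begin{lem}\label{lem:sum}
If $U\subseteq\{1,2,3\}$ contains no set $Q\cup\{3\}$ with $Q\in\cQ$, then $\dim W_U\ge\sum_{i\in U}\ell_i$.
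\end{lem}
\begin{proof}
The hypothesis passes to subsets, so we use induction on $|U|$, starting from $U=\emptyset$.

For $i=1,2$, the space $W_i$ is supported on the coordinates sent by $S_i$. Hence $\dim W_{\{1,2\}}=\dim W_1+\dim W_2$, which gives the induction step for $U=\{1,2\}$.

Any other non-empty $U$ is a singleton or contains $3$. In both situations $\cH[U]$ has a sink, since in the second $U\setminus\{3\}$ would otherwise contain a coalition. Lemma~\ref{lem:sink} now gives the induction step.
\end{proof}

\subsection{The optimal linear broadcast rates}

\begin{thm}\label{thm:main}
For every TUICP and every $t\ge1$,
\begin{align*}
(i)\quad &\beta_t^l(\cD,\cP)\ge F\big(\beta_t^l(\cD_1),\beta_t^l(\cD_2),\beta_t^l(\cD_3)\big),\\
(ii)\quad &\beta^l(\cD,\cP)\ge F\big(\beta^l(\cD_1),\beta^l(\cD_2),\beta^l(\cD_3)\big).
\end{align*}
Both are equalities if, for every coalition $Q$, the interactions in $\cH[Q\cup\{3\}]$ are fully-participated.
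\end{thm}
\begin{proof}
Put
\[
L=\ell_1+\ell_2+\ell_3,\qquad
\sigma=\min\Big\{\ell_3,\sum_{Q\in\cQ}\min_{i\in Q}\ell_i\Big\}.
\]
The right side of $(i)$ is $(L-\sigma)/t$.

\emph{Lower bound.} Delete from $\{1,2,3\}$ either the vertex $3$, or one vertex of least $\ell_i$ from each coalition. In either case Lemma~\ref{lem:sum} applies to the remaining set. The better of the two choices shows that every linear index code has length at least $L-\sigma$.

\emph{Upper bound.} Let $\cC_i$ be the $\ell_i$-bit codeword of an optimal linear code for $\cD_i$. Choose integers $n_Q$, $Q\in\cQ$, with $0\le n_Q\le\min_{i\in Q}\ell_i$ and $\sum_Q n_Q=\sigma$. As $\sigma\le\ell_3$, we can cut disjoint segments $Z_Q$ of lengths $n_Q$ from $\cC_3$. For $i\in Q$, let $Y_i$ be the first $n_Q$ bits of $\cC_i$. This is unambiguous because coalitions are disjoint. Let
\begin{equation}\label{eq:code}
S_i\ \text{send}\ Y_i\oplus Z_Q\qquad(Q\in\cQ,\ i\in Q).
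\end{equation}
Every bit of $\cC_1,\cC_2,\cC_3$ outside the words $Y_i$ and $Z_Q$ is sent unchanged, by one sender that can compute it. This code is linear. It has length $L-\sigma$, since the $Z_Q$ occupy no positions of their own.

Consider a receiver in $\cD_j$ and a coalition $Q$ with $j\in Q\cup\{3\}$. As $\cH[Q\cup\{3\}]$ has no sink, it has an edge $j\to k$. By full participation, the receiver can compute $\cC_k$. It thus knows $Z_Q$ or one of the words $Y_i$, $i\in Q$, and \eqref{eq:code} then reveals $Z_Q$ and all these $Y_i$. Doing this for each such $Q$ and reading the unchanged bits, the receiver obtains all of $\cC_j$, and hence its demand.

This proves the claims about $(i)$. The function $F$ is continuous and does not depend on $t$, so letting $t\to\infty$ proves those about $(ii)$.
\end{proof}

\begin{exmp}
Let $t=1$, $\cP_1=\{\bx_1,\bx_2\}$, $\cP_2=\{\bx_3\}$, and $\cP_3=\{\bx_4,\bx_5\}$. Let $\cK_1=\cK_2=\cP_2$ and $\cK_3=\cK_4=\cK_5=\cP_1$. Then $(\ell_1,\ell_2,\ell_3)=(2,1,2)$, and $\cH$ consists of $1\leftrightarrow2$ and $3\to1$. The only coalition is $\{1,2\}$, so $\sigma=1$ and the optimal linear length is $4$. Sender $S_1$ sends $\bx_1\oplus\bx_4$, $\bx_2$, and $\bx_5$, while $S_2$ sends $\bx_3\oplus\bx_4$.
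\end{exmp}

\subsection{Cases I and II-A to II-E}

The classification is needed only to put the answer in its original form.

\begin{cor}[Theorems 1--6 and Corollary 1 of \cite{AAR}]\label{cor:table}
For fully-participated interactions, Table~\ref{tab} gives $\beta_t^l(\cD,\cP)$ for every $t\ge1$, and also $\beta^l(\cD,\cP)$. For arbitrary interactions, its entries are lower bounds, and they are exact in Cases I and II-A.
\end{cor}
\begin{proof}
The set $\{i\}$ is a coalition exactly when $i\leftrightarrow3$. This gives the coalitions of Cases II-B, II-C, and II-D.

Suppose that neither $1\leftrightarrow3$ nor $2\leftrightarrow3$ holds. If $\cH$ has no sink, then $\{1,2\}$ is the only coalition. If $\cH$ has a sink, there is no coalition. In the latter situation any cycle avoids the sink and so must be $1\leftrightarrow2$, which puts $\cH$ in Case I or II-A. Conversely, every digraph in those two cases has a sink. This gives the other three rows.

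Substituting the coalitions in \eqref{eq:F} gives the last column. Now apply Theorem~\ref{thm:main}, whose condition for equality is vacuous when there is no coalition.
\end{proof}

\begin{rem}
The arguments for Case II-A in \cite{AAR,AR} are phrased through independence of the precoding vectors of the common and the private messages. The spaces $W_3$ and $W_{\{1,2\}}$ can, however, intersect non-trivially, even for an optimal code. Take $t=1$, $\cP_1=\{\bx_1\}$, $\cP_2=\{\bx_2\}$, and $\cP_3=\{\bx_3,\bx_4\}$, with $\cK_1=\{\bx_2,\bx_3,\bx_4\}$, $\cK_2=\{\bx_1\}$, $\cK_3=\{\bx_4\}$, and $\cK_4=\{\bx_3\}$. This is in Case II-A, and $(\bx_1\oplus\bx_3,\ \bx_3\oplus\bx_4,\ \bx_2)$ is an optimal linear code with $W_1\subset W_3$. Passing to a quotient, as in Lemma~\ref{lem:sink}, makes such independence unnecessary.
\end{rem}

\section{Extension to the Multi-Sender Unicast Problem}

Suppose now that there are $s$ senders. For a non-empty $T\subseteq\{1,\dots,s\}$, let $\cP_T$ consist of the messages held by exactly the senders in $T$. These sets $T$ are the vertices of $\cH$. Define its edges, and $\cD_T$, $\ell_T$, and $W_T$, as before. Call $T$ \emph{shared} if $|T|>1$. Lemma~\ref{lem:sink} holds with the same proof.

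\begin{thm}\label{thm:multi}
Suppose that no cycle of $\cH$ contains, or is reachable from, a shared vertex. Then, for arbitrary participation and every $t\ge1$,
\[
\beta_t^l(\cD,\cP)=\sum_T\beta_t^l(\cD_T),\qquad
\beta^l(\cD,\cP)=\sum_T\beta^l(\cD_T).
\]
\end{thm}
\begin{proof}
Sending an optimal linear code for each $\cD_T$ gives the upper bound. For the converse, we show by induction that $\dim W_U\ge\sum_{T\in U}\ell_T$ for every vertex set $U$. If $\cH[U]$ has a sink, apply Lemma~\ref{lem:sink}. If $U$ is non-empty and $\cH[U]$ has no sink, then $|U|\ge2$ and every vertex of $U$ reaches a cycle, so none is shared. The spaces $W_T$, $T\in U$, are then supported on the coordinates of different senders, and their dimensions add. This completes the induction. Letting $t\to\infty$ gives the second identity.
\end{proof}

The hypothesis holds when $\cH$ is acyclic, which is \cite[Theorem 7]{AAR}. It also holds when the shared vertices induce an acyclic sub-digraph that no edge leaves, which is \cite[Theorem 8]{AAR}.

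\section{Conclusion and Future Work}

With fully-participated interactions, the optimal linear rate of a TUICP is given by the single expression \eqref{eq:F}. The five distinct rates in Table~\ref{tab} correspond to the five possible families of coalitions.

The proof leaves two questions open. When an interaction inside some $Q\cup\{3\}$ is only partially-participated, Theorem~\ref{thm:main} gives just a lower bound, and one would like to know exactly when it is attained. With three or more senders, the analogues of coalitions can overlap, and one can ask for which interaction digraphs the corresponding upper and lower bounds still meet.

\end{document}
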